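# A SHORT PROOF OF STRONG CONVERGENCE FOR AMENABLE SEMIGROUPS, ZERO POINT PROBLEMS AND SYSTEMS OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Gao studied a hybrid steepest descent scheme in Hilbert space for three problems that are assumed to have a common solution: the fixed point problem of a non-expansive semigroup with a left regular sequence of means, a pair of monotone inclusions, and a finite system of equilibrium problems. We give a short, self-contained proof of their strong convergence theorem. The semigroup is handled by averaging one triangle inequality, with no ergodic or convex approximation theorem. A second elementary inequality handles all the resolvents together. Under the remaining hypotheses of Li and Gao, the proof needs none of their conditions on differences of consecutive parameters or consecutive means.

**Keywords:** *Non-expansive semigroup; left regular means; equilibrium problem; maximal monotone operator; hybrid steepest descent method; strong convergence.*

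## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The equilibrium problem of a bi-function $G:C\times C\to\mathbb R$ has the solution set

$$EP(G)=\{x\in C: G(x,y)\ge 0\ \text{ for all } y\in C\}. \tag{1.1}$$

For $G(x,y)=\langle Ax,y-x\rangle$ this is the solution set $VI(C,A)$ of a variational inequality. A system of equilibrium problems asks for a point in finitely many sets of the form (1.1).

**Definition 1.1.**

(1) A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

(2) A bounded linear operator $F$ on $H$ is *strongly positive with coefficient $\bar\gamma>0$* if $\langle Fx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

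(3) Let $S$ be a semigroup. A *non-expansive semigroup* on $C$ is a family $\phi=\{T_t:t\in S\}$ of non-expansive self-mappings of $C$ with $T_{ts}=T_tT_s$. Its set of common fixed points is $Fix(\phi)$.

(4) Let $B(S)$ be the space of bounded real functions on $S$ with the supremum norm, and put $(l_tg)(s)=g(ts)$. Let $X\subset B(S)$ be a subspace that contains $1$ and is *left invariant*, meaning that $l_tX\subset X$ for all $t$. A *mean* on $X$ is a functional $\nu\in X^*$ with $\|\nu\|=\nu(1)=1$. Equivalently, $\inf g\le\nu(g)\le\sup g$ for all $g\in X$. A sequence $\{\mu_n\}$ of means is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for every $t\in S$.

Takahashi and Toyoda [1] obtained weak convergence to a fixed point of a non-expansive mapping that also solves a variational inequality. Tada and Takahashi [2] did the same for an equilibrium problem. Schemes that combine amenable semigroups with systems of equilibrium problems were studied by Piri [3], among others. Li and Gao [4] then considered the scheme

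$$\begin{cases}
u_n=T^{F_N}_{r_{N,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\
y_n=\delta_nJ^M_{\xi_n}(u_n-\xi_nAu_n)+(1-\delta_n)J^W_{s_n}(u_n-s_nBu_n),\\
x_{n+1}=\eta_nrf(y_n)+\beta_nx_n+((1-\beta_n)I-\eta_n\mu F)T_{\mu_n}y_n,
\end{cases} \tag{1.2}$$

whose resolvents and averages are defined in Section 2. Their main theorem is as follows. Remark 3.5 explains how we read three misprints in its statement.

**Theorem 1.1** ([4, Theorem 3.1]). *Assume the hypotheses of Theorem 3.1 below. Assume also that*

$$\|\mu_{n+1}-\mu_n\|,\quad|\eta_{n+1}-\eta_n|,\quad|s_{n+1}-s_n|,\quad|\delta_{n+1}-\delta_n|,\quad|r_{k,n+1}-r_{k,n}|\quad(1\le k\le N) \tag{1.3}$$

*tend to zero. Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to the unique solution of the variational inequality (3.1).*

The proof in [4] has eleven steps. It compares consecutive resolvents and consecutive averages in order to deduce $x_{n+1}-x_n\to0$ from Suzuki's lemma [5]. It treats the semigroup by means of Bruck's results on convex approximation and Cesàro averages [6].

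It is known that such comparisons can often be avoided by examining only those indices at which the distance to the solution fails to drop. This idea goes back to Maingé [7]. See also Saejung and Yotkaew [8] and, for a recent version with equilibrium resolvents, Sulaver [9]. General theorems of this kind for strongly quasi-non-expansive sequences of mappings are given in [10, 11]. Those theorems assume that weak limits of approximate fixed points of the sequence are common fixed points. For (1.2) this property still has to be proved, and the limits have to be shown to be fixed by each $T_t$.

In this paper we prove Theorem 1.1 directly and without (1.3). The main observation is Lemma 2.3: if a common fixed point exists, then a point almost fixed by the average $T_{\mu_n}$ is almost fixed by each $T_t$, because of the triangle inequality. The equilibrium problems and the inclusions are treated together in Lemmas 2.1 and 2.2. One argument by contradiction, in the spirit of [7, 8], completes the proof.

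## 2. PRELIMINARIES

We impose the usual conditions on a bi-function $G:C\times C\to\mathbb R$. For all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semi-continuous.

The operators in (1.2) have their standard meanings. For $\lambda>0$ and $x\in H$, the point $u=T^G_\lambda x$ is the unique element of $C$ such that

$$G(u,y)+\frac1\lambda\langle y-u,u-x\rangle\ge0,\quad\forall y\in C; \tag{2.1}$$

see [12, 13]. For a maximal monotone operator $M$ with domain $D(M)$, the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ is a single-valued mapping of $H$ into $D(M)$; see [14]. Finally, suppose that $Fix(\phi)\ne\varnothing$, so that all orbits are bounded, and that $X$ contains the functions $s\mapsto\langle T_sy,w\rangle$ for $y\in C$, $w\in H$. For a mean $\nu$ on $X$, the Riesz representation theorem defines $T_\nu y$ by

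$$\langle T_\nu y,w\rangle=\nu\big(s\mapsto\langle T_sy,w\rangle\big),\quad\forall w\in H.$$

Beyond these definitions, we use only the contraction principle, the basic properties of metric projections, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets.

We shall consider three kinds of families $R_\lambda:D\to C$, $\lambda\in\Lambda$, each with a constant $\theta$. In the table, $G$ satisfies (A1)–(A4), $A$ is $\alpha$-inverse strongly monotone, $M$ is maximal monotone with $D(M)\subset C$, and $T:C\to C$ is non-expansive.

| Case | $R_\lambda$ | $D$ | $\Lambda$ | $\theta$ | $Z$ |
|---|---|---|---|---|---|
| (a) | $T_\lambda^G$ | $H$ | $(0,\infty)$ | $0$ | $EP(G)$ |
| (b) | $J_\lambda^M(I-\lambda A)$ | $C$ | $(0,2\alpha)$ | $1/(4\alpha)$ | $(A+M)^{-1}(0)$ |
| (c) | $T$ | $C$ | $\{1\}$ | $1/2$ | $Fix(T)$ |

In each case $2\theta\lambda\le1$ for $\lambda\in\Lambda$, and the definitions show that $Z$ is the fixed point set of every $R_\lambda$.

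**Lemma 2.1.** *In each case, let $x,y\in D$, $\lambda,\rho\in\Lambda$, $u=R_\lambda x$ and $v=R_\rho y$. Then*

$$\Big\langle\frac{x-u}{\lambda}-\frac{y-v}{\rho},\,u-v\Big\rangle\ge-\theta\|(x-u)-(y-v)\|^2. \tag{2.2}$$

**Proof.** Put $e=(x-u)-(y-v)$, so that $u-v=x-y-e$.

(a) Test the inequality (2.1) for $u$ at $v$, test the one for $v$ at $u$, and add. The left side of (2.2) is then at least $-G(u,v)-G(v,u)\ge0$.

(b) We have $(x-u)/\lambda-Ax\in Mu$ and $(y-v)/\rho-Ay\in Mv$. Since $M$ is monotone, the left side of (2.2) is at least

$$\langle Ax-Ay,x-y-e\rangle\ge\alpha\|Ax-Ay\|^2-\|Ax-Ay\|\,\|e\|\ge-\frac{\|e\|^2}{4\alpha}.$$

(c) Here $0\le\|x-y\|^2-\|u-v\|^2=2\langle e,u-v\rangle+\|e\|^2$. ∎

The next properties are well known in each separate case. All of them follow from (2.2).

**Lemma 2.2.** *In each case the following hold.*

*(i) For $x\in D$, $p\in Z$ and $\lambda\in\Lambda$,*

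$$\|R_\lambda x-p\|^2\le\|x-p\|^2-(1-2\theta\lambda)\|x-R_\lambda x\|^2.$$

*(ii) $Z$ is closed and convex.*

*(iii) Let $x_n\in D$ and $\lambda_n\in\Lambda$, with $\inf_n\lambda_n>0$. If $x_n\rightharpoonup z$ and $x_n-R_{\lambda_n}x_n\to0$, then $z\in Z$.*

**Proof.** (i) With $y=v=p$, inequality (2.2) reads $\langle x-u,u-p\rangle\ge-\theta\lambda\|x-u\|^2$. Insert this in the expansion of $\|(x-u)+(u-p)\|^2$.

(ii) Fix $\lambda\in\Lambda$. A point $p\in C$ lies in $Z$ exactly when $\|R_\lambda x-p\|^2-\|x-p\|^2\le0$ for all $x\in C$. Necessity follows from (i), and sufficiency follows by taking $x=p$. The left side is a continuous affine function of $p$, which proves (ii).

(iii) Since $D$ is weakly closed, $z\in D$. Fix $\rho\in\Lambda$ and use (2.2) with $x=x_n$, $\lambda=\lambda_n$, $y=z$ and $v=R_\rho z$. The first entry of the inner product converges strongly to $-(z-v)/\rho$, and the second converges weakly to $z-v$. Hence $\|z-v\|^2\le\theta\rho\|z-v\|^2$. Since $\theta\rho\le1/2$, we get $z=R_\rho z$. ∎

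The last lemma contains all that we need about the averages.

**Lemma 2.3.** *Let $\phi$ be a non-expansive semigroup on $C$ and let $p\in Fix(\phi)$. Let $X\subset B(S)$ be a left invariant subspace containing $1$ and the functions $s\mapsto\langle T_sy,w\rangle$ for $y\in C$, $w\in H$. Let $\nu$ be a mean on $X$. Then, for all $y\in C$ and $t\in S$, we have $\|T_\nu y-p\|\le\|y-p\|$ and*

$$\|y-T_ty\|^2\le8\|y-p\|\,\|y-T_\nu y\|+8\|y-p\|^2\,\|l_t^*\nu-\nu\|. \tag{2.3}$$

**Proof.** For the first assertion, apply $\nu$ in the variable $s$ to

$$\langle T_sy-p,T_\nu y-p\rangle\le\|y-p\|\,\|T_\nu y-p\|.$$

For the second, put $g(s)=2\langle y-T_sy,y-p\rangle$. Then $g\in X$, $\|g\|\le4\|y-p\|^2$, and

$$g(s)-\|y-T_sy\|^2=\|y-p\|^2-\|T_sy-p\|^2\ge0.$$

For every $s\in S$,

$$\|y-T_ty\|\le\|y-T_{ts}y\|+\|T_tT_sy-T_ty\|\le\|y-T_{ts}y\|+\|T_sy-y\|.$$

Thus $\|y-T_ty\|^2\le2g(ts)+2g(s)$. Applying $\nu$ in the variable $s$ gives

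$$\|y-T_ty\|^2\le4\nu(g)+2(l_t^*\nu-\nu)(g).$$

Since $\nu(g)=2\langle y-T_\nu y,y-p\rangle$, this yields (2.3). ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and assume the following.*

*(H1) The bi-functions $F_1,\dots,F_N:C\times C\to\mathbb R$, $N\ge1$, satisfy (A1)–(A4).*

*(H2) The mappings $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, respectively. The operators $M,W:H\to2^H$ are maximal monotone, with domains contained in $C$.*

*(H3) The family $\phi=\{T_t:t\in S\}$ is a non-expansive semigroup on $C$. The left invariant subspace $X\subset B(S)$ contains $1$ and the functions $t\mapsto\langle T_tx,y\rangle$ for $x\in C$, $y\in H$. The sequence $\{\mu_n\}$ of means on $X$ is left regular.*

*(H4) The mapping $f:C\to C$ is a contraction with coefficient $\eta\in(0,1)$. The bounded linear operator $F$ is strongly positive with coefficient $\bar\gamma>0$. The constants $r,\mu>0$ satisfy $r\eta<\mu\bar\gamma$.*

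*Suppose that*

$$\Omega:=Fix(\phi)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\cap\bigcap_{k=1}^NEP(F_k)\ne\varnothing.$$

*Let $\beta_n,\eta_n,\delta_n\in(0,1)$ and $\xi_n,s_n,r_{k,n}>0$ satisfy*

*(C1) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(C2) $\eta_n\to0$ and $\sum_n\eta_n=\infty$;*

*(C3) $\{\xi_n\}$, $\{s_n\}$ and $\{\delta_n\}$ lie in compact subintervals of $(0,2\alpha)$, $(0,2\beta)$ and $(0,1)$, respectively;*

*(C4) $\liminf_nr_{k,n}>0$ for $1\le k\le N$.*

*Then, for every $x_1\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ in (1.2) converge strongly to the unique $q\in\Omega$ such that*

$$\langle(\mu F-rf)q,p-q\rangle\ge0,\quad\forall p\in\Omega. \tag{3.1}$$

*This point is also characterized by $q=P_\Omega(I-\mu F+rf)(q)$.*

**Proof.** The scheme is well defined even if $x_n$ leaves $C$, because the equilibrium resolvents map all of $H$ into $C$. There are three steps.

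**Step 1.** *Problem (3.1) has exactly one solution.*

Fix $\kappa$ with $r\eta<\kappa<\mu\bar\gamma$, and put $\sigma=\kappa-r\eta$. For $\tau>0$ we have

$$\|x-\tau\mu Fx\|^2\le(1-2\tau\mu\bar\gamma+\tau^2\mu^2\|F\|^2)\|x\|^2.$$

Hence there is $\tau_0\in(0,1/\kappa)$ such that

$$\|I-\tau\mu F\|\le1-\tau\kappa,\qquad0<\tau\le\tau_0. \tag{3.2}$$

By Lemma 2.2(ii), $\Omega$ is closed and convex. For every $\tau>0$, the solutions of (3.1) are exactly the fixed points of $P_\Omega(I-\tau\mu F+\tau rf)$, by the variational characterization of $P_\Omega$. For $\tau=\tau_0$ this mapping is a contraction of $\Omega$ with coefficient $1-\tau_0\sigma$. So $q$ exists and is unique, and $\tau=1$ gives the last assertion of the theorem.

**Step 2.** *Two estimates for $d_n:=\|x_n-q\|$.*

Put $h=rf(q)-\mu Fq$. Denote the intermediate points of the $n$-th iteration by

$$u_n^0=x_n,\qquad u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1}\quad(1\le k\le N),$$

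$$v_n=J^M_{\xi_n}(u_n-\xi_nAu_n),\qquad w_n=J^W_{s_n}(u_n-s_nBu_n),\qquad z_n=T_{\mu_n}y_n.$$

Thus $u_n=u_n^N$ and $y_n=\delta_nv_n+(1-\delta_n)w_n$. Put

$$E_n=\sum_{k=1}^N\|u_n^k-u_n^{k-1}\|^2+\|v_n-u_n\|^2+\|w_n-u_n\|^2.$$

By (C1)–(C4), after discarding finitely many indices, there is $c\in(0,1)$ such that $\eta_n\le c\tau_0$ and all the numbers

$$\beta_n,\quad1-\beta_n,\quad\delta_n\Big(1-\frac{\xi_n}{2\alpha}\Big),\quad(1-\delta_n)\Big(1-\frac{s_n}{2\beta}\Big),\quad r_{k,n}$$

are at least $c$. Apply Lemma 2.2(i), with $p=q$, to each of $u_n^1,\dots,u_n^N,v_n,w_n$. Together with the convexity of $\|\cdot\|^2$ and the first assertion of Lemma 2.3, this gives

$$\|u_n-q\|\le d_n,\qquad\|z_n-q\|^2\le\|y_n-q\|^2\le d_n^2-cE_n. \tag{3.3}$$

The last line of (1.2) can be written as

$$x_{n+1}-q-\eta_nh=\beta_n(x_n-q)+((1-\beta_n)I-\eta_n\mu F)(z_n-q)+\eta_nr(f(y_n)-f(q)).$$

By (3.2) with $\tau=\eta_n/(1-\beta_n)$, the operator in the middle term has norm at most $1-\beta_n-\eta_n\kappa$. So (3.3) yields

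$$\|x_{n+1}-q-\eta_nh\|\le(1-\sigma\eta_n)d_n, \tag{3.4}$$

where $0<\sigma\eta_n<1$. In particular, $d_{n+1}\le\max\{d_n,\|h\|/\sigma\}$. Hence $\{x_n\}$ is bounded, and by (3.3) so are $\{y_n\}$ and $\{z_n\}$. Squaring (3.4) gives the first estimate:

$$d_{n+1}^2\le(1-\sigma\eta_n)d_n^2+2\eta_n\langle h,x_{n+1}-q\rangle. \tag{3.5}$$

Next put $m_n=\beta_nx_n+(1-\beta_n)z_n$. By (3.3),

$$\begin{aligned}
\|m_n-q\|^2&=\beta_nd_n^2+(1-\beta_n)\|z_n-q\|^2-\beta_n(1-\beta_n)\|x_n-z_n\|^2\\
&\le d_n^2-c^2\big(E_n+\|x_n-z_n\|^2\big).
\end{aligned}$$

By boundedness, $x_{n+1}-m_n=\eta_n(rf(y_n)-\mu Fz_n)\to0$, and hence $\|m_n-q\|^2=d_{n+1}^2+o(1)$. This gives the second estimate:

$$c^2\big(E_n+\|x_n-z_n\|^2\big)\le d_n^2-d_{n+1}^2+o(1). \tag{3.6}$$

**Step 3.** *The sequence $\{d_n\}$ tends to zero.*

Fix $\varepsilon>0$. We claim that

$$d_{n+1}^2\le(1-\sigma\eta_n)d_n^2+\sigma\eta_n\varepsilon \tag{3.7}$$

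for all large $n$. Suppose instead that (3.7) fails for all $n$ in an infinite set $K$. Passing to an infinite subset, we may assume that $x_n\rightharpoonup z$ along $K$. Until the claim is proved, all limits are taken along $K$.

For $n\in K$ we have $d_n^2-d_{n+1}^2\le\sigma\eta_nd_n^2$, and the right side tends to zero. So (3.6) gives $E_n\to0$ and $x_n-z_n\to0$. Consequently each of

$$u_n^k,\quad v_n,\quad w_n,\quad y_n,\quad z_n,\quad m_n,\quad x_{n+1}$$

differs from $x_n$ by a vector that tends strongly to zero. All of them therefore converge weakly to $z$.

Lemma 2.2(iii) in case (a), applied to $u_n^{k-1}$, gives $z\in EP(F_k)$ for each $k$. In case (b), applied to $u_n$, it gives $z\in(A+M)^{-1}(0)$ and $z\in(B+W)^{-1}(0)$. Since $y_n-T_{\mu_n}y_n=y_n-z_n\to0$, inequality (2.3) and left regularity give $y_n-T_ty_n\to0$ for every $t\in S$. Case (c) now gives $z\in Fix(\phi)$. Thus $z\in\Omega$, and by (3.1),

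$$\langle h,x_{n+1}-q\rangle\to\langle h,z-q\rangle\le0.$$

But (3.5) and the failure of (3.7) imply $2\langle h,x_{n+1}-q\rangle>\sigma\varepsilon$ for every $n\in K$. This contradiction proves the claim.

Write (3.7) as $d_{n+1}^2-\varepsilon\le(1-\sigma\eta_n)(d_n^2-\varepsilon)$ and iterate from a large index $n_0$:

$$d_{n+1}^2-\varepsilon\le(d_{n_0}^2-\varepsilon)\prod_{j=n_0}^n(1-\sigma\eta_j).$$

The product tends to zero by (C2), so $\limsup d_n^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to q$. By (3.3), also $u_n\to q$ and $y_n\to q$. ∎

**Corollary 3.2.** *In Theorem 3.1, omit $M$ and $W$, and replace $J^M_{\xi_n}$ and $J^W_{s_n}$ in (1.2) by $P_C$. Under the remaining hypotheses, the conclusion holds for*

$$\Omega=Fix(\phi)\cap VI(C,A)\cap VI(C,B)\cap\bigcap_{k=1}^NEP(F_k),$$

*provided that this set is nonempty.*

**Proof.** Let $M=W$ be the normal cone operator of $C$. It is maximal monotone with domain $C$, and all its resolvents equal $P_C$. By the definition of the normal cone, $(A+M)^{-1}(0)=VI(C,A)$ and $(B+W)^{-1}(0)=VI(C,B)$. ∎

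**Corollary 3.3.** *Let $T:C\to C$ be non-expansive, and let $\{L_n\}$ be any sequence of positive integers tending to infinity. In Theorem 3.1, omit (H3), replace $Fix(\phi)$ by $Fix(T)$, and replace $T_{\mu_n}$ in (1.2) by $L_n^{-1}\sum_{i=0}^{L_n-1}T^i$. Under the remaining hypotheses, the conclusion holds.*

**Proof.** Take $S=\{0,1,2,\dots\}$ under addition, $T_i=T^i$, $X=B(S)$ and $\mu_n(g)=L_n^{-1}\sum_{i=0}^{L_n-1}g(i)$. Then $\|l_t^*\mu_n-\mu_n\|\le2t/L_n\to0$. ∎

**Remark 3.4.** The proof compares with earlier arguments as follows.

(a) It never compares the operators used in two different iterations. Suzuki's lemma and the perturbation estimates for resolvents are therefore unnecessary, and so is (1.3). Theorem 3.1 contains Theorem 1.1 and allows more choices of parameters. For example, $L_n=2^n$ in Corollary 3.3 gives $\|\mu_{n+1}-\mu_n\|=1$ for all $n$.

(b) The argument in [4] shows, through [6], that $T_{\mu_n}y$ is almost fixed by $T_t$, uniformly for $y$ in a bounded set. The classical Hilbert space method for results of this type averages the squared distances $s\mapsto\|T_sy-w\|^2$; see [15]. Hypothesis (H3) does not require these functions to lie in $X$. Our proof needs no ergodic statement of this type, since it only concerns points that are already close to their averages. The function $g$ in Lemma 2.3 is affine in $T_sy$, so it does lie in $X$.

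(c) We have not found (2.3) in the literature. Its ingredient $\|y-Ty\|^2\le2\langle y-Ty,y-p\rangle$ is classical. The lemma may be viewed as a quantitative analogue, for means, of Bruck's result on fixed points of convex combinations [16, Lemma 3]. For $\theta=0$, inequality (2.2) is the familiar monotonicity relation between two resolvents, which is studied abstractly in [17]. Step 1 and the estimates (3.4) and (3.5) follow the standard pattern of Marino and Xu [18]. The selection of indices in Step 3 is a variant of the method of [7, 8, 9].

**Remark 3.5.** We read three misprints in [4] in the way that the proof there requires.

(a) The equilibrium problem is printed with "$=0$". The reduction to variational inequalities and the proof both use "$\ge0$", as in (1.1).

(b) The second maximal monotone operator is called both $N$ and $W$. We call it $W$.

(c) The printed condition $0<\gamma<\bar\gamma/\eta$ involves a constant $\gamma$ that does not occur in the scheme. The proof uses $r\eta<\mu\bar\gamma$, which is that condition with $\gamma=r/\mu$. Some such restriction is necessary. Take $H=C=\mathbb R$, let $A$, $B$, $M$, $W$ and the bi-functions vanish, and let $T_t=F=I$, $f(x)=x/2$, $r=1$ and $\mu=1/4$. Then $x_{n+1}=(1+\eta_n/4)x_n$, which diverges whenever $x_1\ne0$.
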